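# Extragradient methods for smooth monotone equilibrium problems in UMD spaces: the optimal exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone equilibrium problems on bounded convex subsets of a UMD Banach space $E$, which need not be 2-uniformly convex. Apart from a known convex term, the bifunction is accessed through its diagonal subgradient $F$, whose derivative is assumed bounded and $\alpha$-Hölder continuous, $0<\alpha\le1$. We construct a multilevel extragradient algorithm and prove matching lower bounds. If $E$ is infinite dimensional and $q_E$ is the infimum of its cotypes, the smallest gap that a deterministic method can guarantee with $N$ values of $F$ is
$$N^{-\min\{1,\ \alpha+(2+\alpha)/q_E\}+o(1)}.$$
The Hilbert space rate $O(1/N)$ is attained when $\alpha>(q_E-2)/(q_E+1)$, without knowledge of the smoothness constants. It is impossible when $\alpha<(q_E-2)/(q_E+1)$. In particular, a Lipschitz derivative gives the rate $O(1/N)$ in every UMD space, including all $L^p$ with $1<p<\infty$.

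**Keywords** Equilibrium problem · Extragradient method · UMD space · Cotype · Oracle complexity

**Mathematics Subject Classification** 90C33 · 47J20 · 90C60 · 46B09

## 1 Introduction

This paper asks how fast a smooth monotone equilibrium problem can be solved when the underlying Banach space $E$ is not 2-uniformly convex.

Given a closed convex set $C\subset E$ and a bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal, the *equilibrium problem* is:
$$\text{find }x^*\in C\text{ with }f(x^*,y)\ge0\text{ for all }y\in C.\tag{EP}$$
It covers variational inequalities, saddle point problems and Nash equilibria [2]. We measure accuracy by
$$\operatorname{Gap}(x)=\sup_{y\in C}\,(-f(x,y)),$$
which is nonnegative and vanishes exactly at solutions.

Korpelevich's extragradient method [17] was adapted to (EP) in [24]. Hieu, Muu, Quy and Duong [12] studied the Banach space scheme
$$\begin{cases}x_{n+1}=\arg\min\{\lambda_nf(y_n,y)+\frac12\phi(y,x_n):y\in C\},\\ y_{n+1}=\arg\min\{\lambda_{n+1}f(y_n,y)+\frac12\phi(y,x_{n+1}):y\in C\},\end{cases}$$
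where $\phi$ is the Lyapunov functional of the normalized duality mapping. They assume the Lipschitz-type condition
$$f(x,z)-f(x,y)-f(y,z)\le L\|x-y\|\,\|y-z\|.\tag{LC}$$
Condition (LC) produces a quadratic error at every step. To absorb it into $\phi$, they require $E$ to be 2-uniformly convex. This excludes $L^p$ and $W^{k,p}$ for $p>2$.

The same restriction appears in the theory of rates. Mirror-prox [19] has rate $O(1/N)$ with a strongly convex distance function, whereas in $L^p$, $p>2$, its argument gives only $O(N^{-2/p})$. Linesearch methods such as [15] work in more general spaces but do not provide the Hilbert space rate. For bilinear box–simplex games, the rate $1/N$ was recovered up to logarithms in [16, 25], using a regularizer built from the matrix entries. Methods that query higher derivatives are studied in [27, 28] for Euclidean spaces and in [26] for $\ell_p$. For convex minimization in $\ell_p$, see [6, 11].

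In a Hilbert space, additional smoothness cannot improve the order $1/N$ for methods that use only operator values, because affine problems are already the hardest [20, 22]. We show that outside Hilbert space smoothness can replace 2-uniform convexity, and we determine how much of it is needed.

Let $E$ be an infinite-dimensional UMD space, and let $q_E$ be the infimum of its cotypes. For $L^p$ one has $q_E=\max\{p,2\}$. Suppose that $C$ is bounded, $f$ is monotone, and, apart from a known convex term, the diagonal subgradient $F$ of $f$ has a bounded $\alpha$-Hölder derivative. We prove that the optimal worst-case gap of deterministic methods using $N$ values of $F$ is
$$N^{-\min\{1,\ \alpha+(2+\alpha)/q_E\}+o(1)}.$$
Thus there is a threshold at $\alpha_E=(q_E-2)/(q_E+1)$.

- If $\alpha>\alpha_E$, the exact order is $1/N$, and our algorithm attains it with any positive stepsize parameter. This always includes $\alpha=1$.
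- If $\alpha<\alpha_E$, no deterministic method attains $O(1/N)$, even if every query also returns $F'$.

Unlike [12], we treat monotone rather than pseudomonotone bifunctions. We count evaluations of $F$ and assume that the auxiliary problems are solved exactly. In $L^p$, $p>2$, they can be taken to be explicit convex programs.

Several earlier ideas enter the proofs. We replace the duality mapping by a mapping with memory, built from Burkholder's function [5]. Such functions were brought into online learning in [10], and our inequality (J1) is a pathwise martingale inequality in the spirit of [1]. Queries at running averages appear in [7, 21], and weighted differences of operator values appear in [3]. The identity in Lemma 3.2 is the two-point transportation formula of [4]. Splitting a Hölder family of operators into scales is related to [14]. The main new ingredients are the nested averaging that reaches the threshold $\alpha_E$, and the monotone operator of Lemma 5.1 that proves its sharpness.

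Section 2 collects the tools. Section 3 presents the algorithm and its rate when the constants are known, and Sect. 4 removes this knowledge above the threshold. Section 5 proves the lower bounds, and Sect. 6 concludes.

## 2 Preliminaries

All spaces are real, and $\langle x,x^*\rangle$ is the pairing of $E$ with $E^*$. Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform random signs. For a finite family $(v_i)$ in $E$, put
$$[v_i]=\Big(\mathbb E\Big\|\sum_i\epsilon_iv_i\Big\|^2\Big)^{1/2}.$$

**Definition 2.1** (a) $E$ has *cotype* $q\in[2,\infty)$ with constant $c_q$ if $(\sum_i\|v_i\|^q)^{1/q}\le c_q[v_i]$ for all finite families. The infimum of such $q$ is $q_E$.

(b) A *transform pair* is a pair of finite sums $X=\sum_k\epsilon_kv_k$, $Y=\sum_ks_k\epsilon_kv_k$, where $v_k\in E$ and $s_k\in\{-1,1\}$ are functions of $\epsilon_1,\dots,\epsilon_{k-1}$. The space $E$ is *UMD* if, for every $r\in(1,\infty)$, there is $\beta_r\ge1$ with $\mathbb E\|Y\|^r\le\beta_r^r\,\mathbb E\|X\|^r$ for all transform pairs.

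We use the following known facts.

- **(P1)** A UMD space is reflexive and $K$-convex, has finite cotype, and has an equivalent uniformly smooth norm. If $E$ is uniformly smooth, so is $L^r(E)$ for $1<r<\infty$. The space $L^p$, $1<p<\infty$, is UMD and has cotype $\max\{p,2\}$ [13, 23].
- **(P2)** If $E$ is infinite dimensional and $p=q_E<\infty$, then for every $D$ there is a linear $T:\ell_p^D\to E$ with $\frac12|t|_p\le\|Tt\|\le|t|_p$ [18].
- **(P3)** If $E$ is infinite dimensional and $K$-convex, there is $\Lambda$ such that for every $D$ there are linear maps $T:\ell_2^D\to E$ and $P:E\to\ell_2^D$ with $PT=I$, $\|T\|\le1$ and $\|P\|\le\Lambda$ [9].
- **(P4)** Let $C$ be a nonempty bounded closed convex subset of a reflexive space. If $G:C\to E^*$ is monotone and continuous, and $h:C\to\mathbb R$ is convex and lower semicontinuous, then some $z\in C$ satisfies $\langle y-z,G(z)\rangle+h(y)-h(z)\ge0$ for all $y\in C$ [2].

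**Lemma 2.1** *Let $(v_i)$ and $(v_i')$ be finite families in $E$.*

(a) *$[t_iv_i]\le\max_i|t_i|\,[v_i]$ for real $t_i$. In particular, deleting vectors does not increase $[v_i]$.*

(b) *$|\sum_i\langle v_i',Bv_i\rangle|\le\|B\|\,[v_i']\,[v_i]$ for every bounded linear $B:E\to E^*$.*

(c) *If $E$ has cotype $q$, and $\sigma_1,\sigma_2,\dots$ are the values of $[\,\cdot\,]$ on disjoint subfamilies of $(v_i)$, then $(\sum_k\sigma_k^q)^{1/q}\le c_q[v_i]$.*

**Proof** Part (a) holds because $[t_iv_i]$ is convex and even in each $t_i$. In (b), the sum equals $\mathbb E\langle\sum\epsilon_iv_i',B\sum\epsilon_iv_i\rangle$, and Cauchy–Schwarz applies. For (c), let $W_k$ be the random sum over the $k$th subfamily. Multiplying the $W_k$ by new independent signs does not change their joint law. Hence cotype and Jensen's inequality give
$$c_q^2[v_i]^2\ge\mathbb E\Big(\sum_k\|W_k\|^q\Big)^{2/q}\ge\Big(\sum_k\sigma_k^q\Big)^{2/q}.\qquad\square$$

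**Definition 2.2** A *duality mapping with memory*, of order $r\ge2$ and constant $b>0$, assigns $\mathcal J(z_0,\dots,z_k)\in E^*$ to each finite sequence in $E$, so that $\mathcal J(z_0)=0$ and the following hold.

**(J1)** For all $z_0,\dots,z_n$,
$$\sum_{k=0}^{n-1}\langle z_{k+1}-z_k,\mathcal J(z_0,\dots,z_k)\rangle\le b^r\|z_n-z_0\|^r-[z_1-z_0,\dots,z_n-z_{n-1}]^r.$$

**(J2)** For $k\ge1$, the map $z\mapsto\mathcal J(z_0,\dots,z_{k-1},z)$ is monotone and continuous.

In a Hilbert space, $\mathcal J=2(z_k-z_0)$ has order 2 and constant 1.

**Lemma 2.2** *A UMD space has a duality mapping with memory of every order $r\ge2$. If its norm is uniformly smooth, one can take $b=2\beta_r$.*

**Proof** An equivalent renorming only requires rescaling $\mathcal J$ and changing $b$. So assume that $E$ is uniformly smooth. Write $\beta=\beta_r$ and define
$$U(x,w)=\inf\mathbb E\big((2\beta)^r\|x+X\|^r-\|w+Y\|^r\big),$$
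where the infimum is over all transform pairs. Then
$$U(0,0)=0,\qquad U(x,w)\le(2\beta)^r\|x\|^r-\|w\|^r.\tag{1}$$
Suppose $\|x\|,\|w\|\le\varrho$ and $\mu=\|X\|_{L^r}\ge10\varrho$. The expectation is then at least $(1.8\beta\mu)^r-(1.1\beta\mu)^r\ge(7\beta\varrho)^r$, which exceeds its value at $X=0$. Thus only pairs with $\|X\|_{L^r}\le10\varrho$ matter. Consequently $U$ is finite and Lipschitz on bounded sets.

As an infimum of concave functions of $w$, $U$ is concave in $w$. Joining two transform pairs by a new first sign shows that $U$ is midpoint convex, hence convex, in every direction $(z,z)$ and $(z,-z)$. These two properties give
$$U(x,w)\le\tfrac14\sum_{\pm,\pm}U(x\pm z,w\pm z)\le\tfrac12\sum_\pm U(x\pm z,w),$$
so $U$ is convex in $x$.

Use an almost optimal pair for $(x,w)$ at the points $(x\pm z,w)$. Uniform smoothness of $L^r(E)$ yields
$$0\le U(x+z,w)+U(x-z,w)-2U(x,w)\le o(\|z\|),$$
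uniformly for bounded $(x,w)$. Hence the Fréchet derivative $U_x$ exists, and the difference quotients converge to it uniformly over unit directions and bounded $(x,w)$. Since $U$ is locally Lipschitz, $U_x$ is norm continuous.

Fix $x,w,z$ and put $g(s,t)=U(x+sz,w+tz)$. Every mollification of $g$ satisfies
$$g_{ss}\ge0\ge g_{tt},\qquad g_{ss}\pm2g_{st}+g_{tt}\ge0,$$
and therefore $g_{ss}\pm g_{st}\ge0$. Integrate along the two diagonals and remove the mollification, using the continuity of $g$ and $g_s$. This gives
$$\langle z,U_x(x+z,w\pm z)-U_x(x,w)\rangle\ge0,\tag{2}$$
$$\tfrac12\sum_\pm U(x+z,w\pm z)\ge U(x,w)+\langle z,U_x(x,w)\rangle.\tag{3}$$
Now set
$$W_k=\sum_{i=1}^k\epsilon_i(z_i-z_{i-1}),\qquad\mathcal J(z_0,\dots,z_k)=\mathbb E\,U_x(z_k-z_0,W_k).$$
Since $U(\cdot,0)$ is even, $\mathcal J(z_0)=0$. Relation (2) gives (J2). By (3), the left side of (J1) is at most $\mathbb E\,U(z_n-z_0,W_n)$. Then (1) and $r\ge2$ give (J1). $\square$

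This construction is not explicit. In $L^p$ it can be replaced by a formula.

**Lemma 2.3** *Let $E=L^p$, $2<p<\infty$, and put $s_k=\sum_{i=1}^k(z_i-z_{i-1})^2$ pointwise. A positive multiple of*
$$\mathcal J_k=(z_k-z_0)\Big((z_k-z_0)^2+\frac{s_k}{2p}\Big)^{p/2-1}$$
*is a duality mapping with memory of order $p$. In its last variable it is the gradient of a convex functional.*

**Proof** Take $z_0=0$, $\kappa=1/(2p)$ and $d_k=z_k-z_{k-1}$, and argue pointwise. The derivative of $\mathcal J_k$ in $z_k$ has the sign of
$$(p-1)z_k^2+(p-2)\kappa z_kd_k+\kappa d_k^2+\kappa s_{k-1}.$$
This is nonnegative because $\kappa(p-2)^2\le4(p-1)$. Together with growth of order $p-1$, this proves (J2) and the last assertion.

For (J1), consider the Euclidean vectors $Z_k=(z_k,\sqrt\kappa d_1,\dots,\sqrt\kappa d_k,0,\dots,0)$. Put $\psi(\tau)=(\kappa s_k+\kappa\tau^2d_{k+1}^2)^{p/2-1}$. Since $\tau\psi'\le(p-2)\psi$, integrating the derivative of $\tau(1-\tau)\psi$ gives $\int_0^1\tau\psi\le p\int_0^1(1-\tau)\psi$. The Hessian of $|Z|^p/p$ is at least $|Z|^{p-2}I$, so
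$$\frac{|Z_{k+1}|^p-|Z_k|^p}{p}-\mathcal J_kd_{k+1}\ge d_{k+1}^2\int_0^1(1-\tau)\psi\ge\frac2p\big((\kappa s_{k+1})^{p/2}-(\kappa s_k)^{p/2}\big).$$
Summation gives, for a constant $C_p$,
$$p\sum_{k<n}\mathcal J_kd_{k+1}\le(z_n^2+\kappa s_n)^{p/2}-2(\kappa s_n)^{p/2}\le C_p|z_n|^p-\tfrac12(\kappa s_n)^{p/2}.$$
Integrate and use Khintchine's inequality $[d_k]^p\le p^{p/2}\int s_n^{p/2}$. $\square$

**Condition A.** The numbers $L,M,R$ are positive, $0<\alpha\le1$, and:

- **(A1)** $C$ is closed and convex, $x_0\in C$, and $\|u-x_0\|\le R$ for all $u\in C$.
- **(A2)** $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$ on $C\times C$.
- **(A3)** $f(x,y)=g(x,y)+h(y)-h(x)$, where $h:C\to\mathbb R$ is convex and lower semicontinuous, $g(x,x)=0$, and $F:C\to E^*$ satisfies $g(x,y)\ge\langle y-x,F(x)\rangle$.
- **(A4)** $F$ extends to a Fréchet differentiable map near $C$, and for $x,y\in C$,
$$\|F'(x)\|\le L,\qquad\|F'(x)-F'(y)\|\le M\|x-y\|^\alpha.$$

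**Remark 2.1** By (A2) and (A3), $F$ is monotone. Condition A covers smooth monotone mixed variational inequalities and the Nash–Cournot model in [12, Sect. 5]. It also covers convex–concave saddle functions with bounded $\alpha$-Hölder Hessian, for which $\operatorname{Gap}$ is the duality gap.

## 3 Multilevel extragradient algorithm with prior constants

Throughout this section, $E$ is a UMD space of cotype $q$ and Condition A holds. We fix a duality mapping with memory $\mathcal J$ of order $r\ge2+\alpha$ and constant $b$. The algorithm produces points
$$z_{2n}=x_n\quad(0\le n\le N),\qquad z_{2n+1}=y_n\quad(0\le n<N).$$
It uses four ingredients.

*Blocks.* Let $N\ge2$ be a power of two. Write $N=K_1\cdots K_m$, where $K_j=2^j$ for $j<m$ and $2\le K_m\le2^m$. Put $N_0=1$, $N_j=K_1\cdots K_j$ and $\ell_j=N/N_j$. Let $\mathcal B_j$ be the partition of $O=\{0,\dots,N-1\}$ into $N_j$ intervals of length $\ell_j$. Each $I\in\mathcal B_{j-1}$ has consecutive children $I_1,\dots,I_{K_j}\in\mathcal B_j$. We write $n$ for the block $\{n\}$.

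*Weights.* For $1\le j\le m$ and $1\le k\le K_j$, put
$$\mu_j=\Big\lceil\frac{K_j}{(j+1)^2}\Big\rceil,\qquad a_{j,k}=\min\Big\{1,\frac k{\mu_j}\Big\},\qquad t_{j,k}=\frac{a_{j,k}}{a_{j,1}+\dots+a_{j,k}}.$$
Set $\theta_O=1$ and $\theta_{I_k}=a_{j,k}\theta_I$ for $I\in\mathcal B_{j-1}$. Define
$$\Theta_I=\sum_{n\in I}\theta_n,\qquad\bar y_I=\frac1{\Theta_I}\sum_{n\in I}\theta_ny_n.$$
Let $v_{I,k}$ be the corresponding weighted mean over $I_1\cup\dots\cup I_k$.

*Operators.* Set $F_O=F$ and $F_{I_1}=F_I$. For $I\in\mathcal B_{j-1}$, $k\ge2$ and $t=t_{j,k}$, set
$$F_{I_k}(y)=\frac{F_I\big((1-t)v_{I,k-1}+ty\big)-(1-t)F_I(v_{I,k-1})}{t}.\tag{4}$$
Each $F_I$ is monotone on $C$ and depends only on the $y_n$ with $n<\min I$.

*Memory.* Let $S_*=\{0,\dots,2N\}$. For $0\le j<m$ and $0\le s<\ell_j$, let
$$S_{j,s}=\{2i\ell_j,\ 2(i\ell_j+s)+1:\ 0\le i<N_j\}.$$
Let $\nu$ be the probability measure that gives mass $2^{-j-2}/\ell_j$ to $S_{j,s}$ and the remaining mass, which is at least $1/2$, to $S_*$. Define
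$$\xi_k=\sum_S\nu(S)\,\mathcal J\big((z_i)_{i\in S,\ i\le k}\big).$$
Then $\xi_0=0$. For $k\ge1$, $\xi_k$ is a monotone continuous function of $z_k$.

**Algorithm 3.1** [Multilevel extragradient algorithm]

**Initialization:** Take $x_0$ from (A1), a power of two $N\ge2$, and $\lambda>0$. Put $\lambda_n=\lambda\theta_n$.

**Iterative steps:** For $n=0,\dots,N-1$:

**Step 1.** Find $y_n\in C$ such that, for all $y\in C$,
$$\langle y-y_n,\lambda_nF_n(x_n)+\xi_{2n+1}-\xi_{2n}\rangle+\lambda_n(h(y)-h(y_n))\ge0.$$

**Step 2.** Find $x_{n+1}\in C$ such that, for all $y\in C$,
$$\langle y-x_{n+1},\lambda_nF_n(y_n)+\xi_{2n+2}-\xi_{2n}\rangle+\lambda_n(h(y)-h(x_{n+1}))\ge0.$$

**Output:** $\bar y=\bar y_O$.

**Remark 3.1** Both steps are solvable by (P4). In each step $F$ enters only through one fixed vector, and $F'$ is never evaluated.

**Lemma 3.1** *For $I\in\mathcal B_j$:*

(a) *$\theta_n\le\theta_I$ for $n\in I$, and $\Theta_I\ge\theta_I\ell_j/2$.*

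(b) *$F_I'$ has an $\alpha$-Hölder constant $M_I$ on $C$ with*
$$\theta_IM_I\le M\,2^j((j+1)!)^2N_j^{-\alpha}.$$

**Proof** (a) The first assertion is clear. For the second, note that
$$\sum_ka_{i,k}=K_i-\frac{\mu_i-1}2\ge K_i\Big(1-\frac1{2(i+1)^2}\Big).$$
Moreover, $\Theta_I=\theta_I\prod_{i>j}\sum_ka_{i,k}$ and $\sum_{i\ge1}\frac1{2(i+1)^2}<\frac12$.

(b) By (4), passing to the $k$th child at level $i$ multiplies the Hölder constant by $t_{i,k}^\alpha$. We have $t_{i,k}=2/(k+1)$ for $k\le\mu_i$, and $t_{i,k}\le2/(\mu_i+1)$ otherwise. Hence
$$a_{i,k}t_{i,k}^\alpha\le(a_{i,k}t_{i,k})^\alpha\le(2/\mu_i)^\alpha\le2(i+1)^2K_i^{-\alpha}.$$
Multiply over $i\le j$. $\square$

**Lemma 3.2** *Algorithm 3.1 needs only $2N$ values of $F$. For every $u\in C$,*
$$\Theta_O\langle\bar y-u,F(\bar y)\rangle\le\sum_n\theta_n\langle y_n-u,F_n(y_n)\rangle.\tag{5}$$

**Proof** Fix $I\in\mathcal B_{j-1}$ and $k\ge2$. Write $t=t_{j,k}$, $v=v_{I,k-1}$, $v^+=v_{I,k}$ and $y=\bar y_{I_k}$. The numbers $\Theta_{I_k}$ are proportional to $a_{j,k}$. With (4), this gives
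$$v^+=(1-t)v+ty,\qquad F_I(v^+)=(1-t)F_I(v)+tF_{I_k}(y).$$
By induction, $F_I(v_{I,k})$ is the weighted mean of the known vectors $F_n(y_n)$ over $I_1\cup\dots\cup I_k$. So one value of $F_n$ costs one new value of $F$.

The same two identities give
$$\begin{aligned}&(1-t)\langle v-u,F_I(v)\rangle+t\langle y-u,F_{I_k}(y)\rangle-\langle v^+-u,F_I(v^+)\rangle\\&\qquad=\frac{1-t}t\langle v^+-v,F_I(v^+)-F_I(v)\rangle\ge0.\end{aligned}$$
Induction on $k$ yields
$$\Theta_I\langle\bar y_I-u,F_I(\bar y_I)\rangle\le\sum_k\Theta_{I_k}\langle\bar y_{I_k}-u,F_{I_k}(\bar y_{I_k})\rangle.$$
Applying this at every level proves (5). $\square$

For $S\subset S_*$, let $V(S)$ be the value of $[\,\cdot\,]$ on the consecutive increments of $(z_i)_{i\in S}$. Put $d_n=y_n-x_n$, $e_n=y_n-x_{n+1}$, and
$$\Sigma=\Big(\sum_S\nu(S)V(S)^r\Big)^{1/r},\qquad Q=\sum_n\theta_n\langle e_n,F_n(y_n)-F_n(x_n)\rangle.$$

**Lemma 3.3** *We have $\frac12\lambda N\operatorname{Gap}(\bar y)\le(bR)^r+\lambda Q-\Sigma^r$.*

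**Proof** Fix $u\in C$. Add Step 1 with $y=x_{n+1}$ to Step 2 with $y=u$:
$$\begin{aligned}&\lambda_n\big(\langle y_n-u,F_n(y_n)\rangle+h(y_n)-h(u)\big)\\&\quad\le\lambda_n\langle e_n,F_n(y_n)-F_n(x_n)\rangle+\langle y_n-x_n,\xi_{2n}\rangle+\langle x_{n+1}-y_n,\xi_{2n+1}\rangle\\&\qquad+\langle u-x_{n+1},\xi_{2n+2}\rangle-\langle u-x_n,\xi_{2n}\rangle.\end{aligned}$$
With $z_{2N+1}=u$, the right sides sum to
$$\lambda Q+\sum_{k=0}^{2N}\langle z_{k+1}-z_k,\xi_k\rangle.$$
For a fixed $S$, the vector $\mathcal J((z_i)_{i\in S,\,i\le k})$ is constant between consecutive elements of $S$. Its contribution to the last sum is therefore the left side of (J1) for the sequence indexed by $S\cup\{2N+1\}$. This is at most $(bR)^r-V(S)^r$. Averaging over $\nu$ bounds the last sum by $(bR)^r-\Sigma^r$.

By (5), the convexity of $h$ and (A3), the left sides sum to at least $-\lambda\Theta_Of(\bar y,u)$. Take the supremum over $u$ and use $\Theta_O\ge N/2$. $\square$

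The next lemma is the central estimate. Define
$$\gamma=\alpha+\frac{2+\alpha}q,\qquad\Gamma_N=\sum_{j=0}^m2^{5j+7}((j+1)!)^2N_j^{\max\{1-\gamma,\,-\alpha\}},$$
$$\Phi_N(s)=2Ls^2+M\Gamma_N(c_qs)^{2+\alpha}.$$

**Lemma 3.4** *We have $Q\le\Phi_N(\Sigma)$.*

**Proof** For $I\in\mathcal B_j$, let $\sigma_I$ be the value of $[\,\cdot\,]$ on the family of all $d_n$ and $e_n$ with $n\in I$. Put
$$x_I=x_{\min I},\qquad\omega_I=\frac1{\ell_j}\sum_{n\in I}\|y_n-x_I\|.$$
Since $\sigma_O=V(S_*)\le\sqrt2\,\Sigma$, Lemma 2.1(c) gives
$$\Big(\sum_{I\in\mathcal B_j}\sigma_I^q\Big)^{1/q}\le\sqrt2\,c_q\Sigma.\tag{6}$$
For $j<m$, the vectors $y_{i\ell_j+s}-x_{i\ell_j}$ are among the increments along $S_{j,s}$. Minkowski's inequality, cotype and the definition of $\nu$ give
$$\Big(\sum_{I\in\mathcal B_j}\omega_I^q\Big)^{1/q}\le\frac{c_q}{\ell_j}\sum_sV(S_{j,s})\le2^{j+1}c_q\Sigma.\tag{7}$$

Put $A_I=F_I'(\bar y_I)$. Telescoping along the blocks that contain $n$, we obtain
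$$Q=\sum_n\theta_n\langle e_n,A_Od_n\rangle+\sum_{j=0}^mQ_j,$$
where
$$Q_j=\sum_{I\in\mathcal B_j}\sum_k\sum_{n\in I_k}\theta_n\langle e_n,(A_{I_k}-A_I)d_n\rangle\quad(j<m),$$
$$Q_m=\sum_n\theta_n\langle e_n,F_n(y_n)-F_n(x_n)-A_nd_n\rangle.$$
By Lemma 2.1(a) and (b), the first term is at most $L\sigma_O^2\le2L\Sigma^2$.

Let $j<m$, $I\in\mathcal B_j$ and $K=K_{j+1}\le2^{j+1}$. Lemma 3.1(a) gives $\Theta_{I_1}\ge\theta_I\ell_j/(2K^2)$. Hence every coefficient in the mean $v_{I,k}$ is at most $2K^2/\ell_j$, and $\|v_{I,k}-x_I\|\le2K^2\omega_I$. By (4), $A_{I_k}=F_I'(v_{I,k})$, while $A_I=F_I'(v_{I,K})$. Thus
$$\|A_{I_k}-A_I\|\le4K^2M_I\omega_I^\alpha.$$
Applying Lemma 2.1(a) and (b) on each of the $K$ children, we get
$$Q_j\le4K^3\sum_{I\in\mathcal B_j}\theta_IM_I\,\omega_I^\alpha\sigma_I^2.$$
By Hölder's inequality, (6) and (7),
$$\sum_{I\in\mathcal B_j}\omega_I^\alpha\sigma_I^2\le2^{j+2}N_j^{\max\{1-(2+\alpha)/q,\,0\}}(c_q\Sigma)^{2+\alpha}.$$
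Lemma 3.1(b) now yields
$$Q_j\le M\,2^{5j+7}((j+1)!)^2N_j^{\max\{1-\gamma,\,-\alpha\}}(c_q\Sigma)^{2+\alpha}.\tag{8}$$
Finally, $A_n=F_n'(y_n)$, so
$$Q_m\le\sum_n\theta_nM_n\|e_n\|\,\|d_n\|^{1+\alpha}\le\sum_n\theta_nM_n\sigma_n^{2+\alpha}.$$
Hölder's inequality, (6) and Lemma 3.1(b) show that (8) also holds for $j=m$. $\square$

**Theorem 3.1** *Let $E$ be a UMD space of cotype $q$, let Condition A hold, and let $r\ge2+\alpha$. With $\lambda=(bR)^r/\Phi_N(bR)$, Algorithm 3.1 uses $2N$ values of $F$ and satisfies*
$$\operatorname{Gap}(\bar y)\le\frac{8L(bR)^2+4M\Gamma_N(c_qbR)^{2+\alpha}}N.\tag{9}$$
*The right side is $O(1/N)$ if $\gamma>1$, and $N^{-\gamma+o(1)}$ if $\gamma\le1$.*

**Proof** The function $\Phi_N$ is increasing, and $\Phi_N(s)/s^r$ is nonincreasing. Therefore $\lambda\Phi_N(\Sigma)\le\max\{(bR)^r,\Sigma^r\}$. Lemmas 3.3 and 3.4 give $\frac12\lambda N\operatorname{Gap}(\bar y)\le2(bR)^r$, which is (9).

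For all $j\le m$ we have $N_j\ge2^{j(j-1)/2}$. If $\gamma>1$, the exponent of $N_j$ in $\Gamma_N$ is negative, so $\Gamma_N$ is bounded by a convergent series independent of $N$. In all cases $m=O(\sqrt{\log N})$, and hence
$$\sum_{j\le m}2^{5j+7}((j+1)!)^2=N^{o(1)}.$$
For $\gamma\le1$ this gives $\Gamma_N=N^{1-\gamma+o(1)}$. $\square$

## 4 Multilevel extragradient algorithm without prior constants

The blocks, the weights and the measure $\nu$ depend only on $N$. With $r=4$, the constants of Condition A enter Algorithm 3.1 only through the choice of $\lambda$. Above the threshold, this choice does not affect the order of convergence.

**Theorem 4.1** *Let $E$ be a UMD space of cotype $q$, and let Condition A hold with*
$$\alpha>\frac{q-2}{q+1}.$$
*Take $r>2+\alpha$ and any $\lambda>0$. Then there is a constant $B$, independent of $N$, such that Algorithm 3.1 satisfies $\operatorname{Gap}(\bar y)\le B/N$. In particular, this conclusion holds in every UMD space when $\alpha=1$.*

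**Proof** The assumption on $\alpha$ is equivalent to $\gamma>1$. Hence $\Gamma=\sup_N\Gamma_N$ is finite. By Lemmas 3.3 and 3.4, we may take
$$B=\frac2\lambda\Big((bR)^r+\sup_{s\ge0}\big\{2\lambda Ls^2+\lambda M\Gamma(c_qs)^{2+\alpha}-s^r\big\}\Big),$$
which is finite because $r>2+\alpha$. The last assertion holds because every UMD space has finite cotype. $\square$

**Remark 4.1** In $L^p$, $p>2$, one can use Lemma 2.3 with $r=q=p$. Both steps of Algorithm 3.1 are then convex programs with an explicit pointwise regularizer. If $\alpha\ge p-2$, first replace $\alpha$ by a number in $(\frac{p-2}{p+1},p-2)$. Since $C$ is bounded, (A4) remains valid with another $M$, and the rate remains $O(1/N)$.

## 5 Lower bounds and the optimal exponent

A *deterministic $N$-query method* knows $E$, $C$, $x_0$, $h$ and the constants in Condition A. It evaluates $F$ at $N$ adaptively chosen points of $C$ and returns a point of $C$. Its other computations are unrestricted. Define
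$$\varepsilon_N(E,\alpha)=\sup_{C,\,x_0,\,h}\ \inf_{\text{methods}}\ \sup_{f,\,F}\ \operatorname{Gap}(\text{output}),$$
where the data satisfy Condition A with $L=M=R=1$. All examples below have $x_0=0$, $h=0$ and $f(x,y)=\langle y-x,F(x)\rangle$.

We first construct a monotone map that reveals one coordinate at a time and has a small derivative from $\ell_\infty^n$ to $\ell_1^n$. It is built from a running minimum smoothed by multiplicative noise. The stability argument resembles the noisy threshold technique in differential privacy [8].

**Lemma 5.1** *For every $n\ge2$ there is a smooth map $H:\mathbb R^n\to\mathbb R^n$ with the following properties, where $c$ is an absolute constant.*

(a) *$H$ is monotone, and $H_j$ depends only on $w_1,\dots,w_j$.*

(b) *If $w_k=\dots=w_n=0$, then $H_j(w)=0$ and $\nabla H_j(w)=0$ for $j>k$.*

(c) *If $w_n=0$, then $\sum_j(w_j-1)H_j(w)\ge1/32$.*

(d) *As a map from $\ell_\infty^n$ to $\ell_1^n$, it satisfies $\|H'(w)\|\le c\log^2n$ and $\|H''(w)\|\le c\,n\log^4n$ whenever $|w|_\infty\le n$.*

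**Proof** Put $\eta=1/(8n)$. Choose a smooth function $\pi$ with $\pi=0$ on $(-\infty,0]$, $\pi'=1$ on $[\eta,\infty)$ and $0\le\pi''\le2/\eta$. Then
$$\pi\ge0,\qquad0\le\pi'\le1,\qquad s_+-\eta\le\pi(s)\le s_+.$$
Put $l=\lceil\log_2n\rceil$. Let $Z$ take the values $i\in\{-l,\dots,l\}$ with probabilities proportional to $2^{-|i|}$, and let $X=2^{Z/l}\in[1/2,2]$. Starting from $\rho_1=1/4$, define
$$s_j=\rho_j-Xw_j,\qquad g_j=\mathbb E\,\pi(s_j),\qquad\rho_{j+1}=\rho_j-g_j-\eta,$$
$$H_j(w)=-\mathbb E\big(X\pi(s_j)\big).$$
The numbers $\rho_j$ are not random, and they decrease by at least $\eta$ at each step.

(a) The dependence on coordinates is clear. Let $\Delta$ denote the difference between the values at two inputs. Since $0\le\pi'\le1$, we have $\Delta\pi(s_j)\,\Delta s_j\ge(\Delta\pi(s_j))^2$. Taking expectations gives
$$\Delta H_j\,\Delta w_j\ge(\Delta g_j)^2-\Delta g_j\,\Delta\rho_j\ge\tfrac12\big((\Delta\rho_{j+1})^2-(\Delta\rho_j)^2\big).$$
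Sum over $j$ and use $\Delta\rho_1=0$.

(b) If $w_k=0$, then $\rho_{k+1}=\rho_k-\pi(\rho_k)-\eta\le0$. For $j>k$ we therefore have $s_j=\rho_j\le0$, and $\pi$ and $\pi'$ vanish there.

(c) As in (b), $\rho_{n+1}\le0$, so $\sum_jg_j\ge1/4-n\eta=1/8$. Whenever $\pi(s_j)>0$, we have $Xw_j<\rho_j\le1/4$. Hence
$$(w_j-1)H_j=\mathbb E\big((X-Xw_j)\pi(s_j)\big)\ge g_j/4.$$

(d) Put $p_j=\mathbb P(s_j>0)$ and $A=\sum_jp_j$. We first show that $A=O(\log^2n)$.

Shift $Z$ by $-1$ if $w_j\ge0$, and by $+1$ otherwise. This lowers $Xw_j$ by at least $|Xw_j|/(2l)$. Since $t\mapsto t-|t|/(2l)$ is strictly increasing, a value with $Xw_j<\rho_j$ is sent to one with $Xw_j<\rho_j-|\rho_j|/(2l)$. The shifted value of $Z$ has at least half the original probability, except at one endpoint, whose probability is at most $1/n$. Therefore
$$\rho_j-\rho_{j+1}\ge\mathbb E(s_j)_+\ge\frac{|\rho_j|}{4l}\Big(p_j-\frac1n\Big).\tag{10}$$
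For $|w|_\infty\le n$ we have $\rho_{j+1}\ge\min\{\rho_j,-2n\}-\eta$, so all $\rho_j$ lie in $[-3n,1/4]$. At most two of them satisfy $|\rho_j|<\eta$. The others lie in $O(\log n)$ intervals of the form $[t,2t)$ or $(-2t,-t]$.

The indices belonging to one such interval are consecutive. If we omit the last one, their differences $\rho_j-\rho_{j+1}$ sum to at most $t$. By (10), the interval contributes at most $4l+1$ to $\sum_j(p_j-1/n)$. Thus $A=O(\log^2n)$.

Now take directions $v,\tilde v$ in the unit ball of $\ell_\infty^n$. From
$$\partial_v\rho_{j+1}=\big(1-\mathbb E\,\pi'(s_j)\big)\partial_v\rho_j+\mathbb E\big(X\pi'(s_j)\big)v_j$$
we get $|\partial_v\rho_j|\le2$ by induction. Hence $|\partial_vs_j|\le4$ and $|\partial_vH_j|\le8p_j$. Next,
$$\partial_v\partial_{\tilde v}\rho_{j+1}=\big(1-\mathbb E\,\pi'(s_j)\big)\partial_v\partial_{\tilde v}\rho_j-\mathbb E\big(\pi''(s_j)\,\partial_vs_j\,\partial_{\tilde v}s_j\big).$$
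So $|\partial_v\partial_{\tilde v}\rho_j|\le32A/\eta$ and $|\partial_v\partial_{\tilde v}H_j|\le64p_j(1+A)/\eta$. Summing over $j$ proves (d). $\square$

**Theorem 5.1** *Let $E$ be an infinite-dimensional Banach space with $q_E<\infty$, and let $0<\alpha\le1$. There is an absolute constant $c_0>0$ such that, for $N\ge2$,*
$$\varepsilon_N(E,\alpha)\ge c_0\,\frac{N^{-\alpha-(2+\alpha)/q_E}}{\log^4N}.$$
*This remains true if each query also returns $F'$.*

**Proof** Put $p=q_E$, $n=N+1$, $\delta=n^{-1/p}$ and $D=n(n+1)$. Take $T$ from (P2), and let $C$ be the image under $T$ of the unit ball of $\ell_p^D$. Divide the coordinates into $n$ groups of size $n+1$. Denote the queries of a given method by $x^1,\dots,x^N$ and its output by $x^n$.

When $x^k$ is presented, choose a norm-one functional on $\ell_p^D$ that is supported in group $k$ and vanishes at $T^{-1}x^1,\dots,T^{-1}x^k$. This is possible because $k<n+1$. Let $u_k$ be a unit vector, supported in group $k$, at which it equals 1. Transfer the functional to the range of $T$, and extend it to $\varphi_k\in E^*$ with $\|\varphi_k\|\le2$.

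For a number $\kappa>0$ fixed below, define
$$w_j(x)=\frac{\langle x,\varphi_j\rangle}\delta,\qquad F(x)=\kappa\sum_{j=1}^nH_j(w(x))\,\varphi_j.$$
By construction, $w_j(x^k)=0$ for $j\ge k$. By Lemma 5.1(a) and (b), $F(x^k)$ and $F'(x^k)$ depend only on $\varphi_1,\dots,\varphi_k$. So they can be returned before the later functionals are chosen, and all answers agree with the final map $F$.

The map $F$ is monotone by Lemma 5.1(a). On $C$ we have $|w|_\infty\le1/\delta\le n$. Lemma 5.1(d) therefore gives, with an absolute constant $c_1$,
$$\|F'(x)\|\le\frac{c_1\kappa\log^4n}\delta,\qquad\|F'(x)-F'(y)\|\le\frac{c_1\kappa\log^4n}\delta\min\Big\{1,\frac{n\|x-y\|}\delta\Big\}.$$
Since $\min\{1,t\}\le t^\alpha$, Condition A holds with $L=M=R=1$ for
$$\kappa=\frac{\delta^{1+\alpha}n^{-\alpha}}{c_1\log^4n}.$$
The point $u=\delta\,T(u_1+\dots+u_n)$ lies in $C$, and $w_j(u)=1$ for all $j$. By Lemma 5.1(c),
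$$\operatorname{Gap}(x^n)\ge\langle x^n-u,F(x^n)\rangle\ge\frac{\kappa\delta}{32}=\frac{n^{-\alpha-(2+\alpha)/p}}{32c_1\log^4n}.\qquad\square$$

The second obstruction is the classical affine one [20, 22]. We include its transfer to $E$.

**Lemma 5.2** *If $E$ is an infinite-dimensional UMD space, then $\varepsilon_N(E,\alpha)\ge\Lambda^{-2}/(4N+6)$, with $\Lambda$ as in (P3).*

**Proof** Put $D=2N+3$ and $a=1/(2\sqrt D)$. Take $T$ and $P$ from (P3), and let $C$ be the image under $T$ of the Euclidean unit ball. For an orthonormal basis $o_1,\dots,o_D$, put $o_0=o_{D+1}=0$ and $Bo_i=(o_{i+1}-o_{i-1})/2$. Then $B$ is skew and $\|B\|\le1$. Hence
$$F(x)=\Lambda^{-2}P^*(BPx-ao_1)$$
satisfies Condition A with $L=M=R=1$.

Fix $o_1$. When $x^k$ is presented, choose $o_{2k}$ and $o_{2k+1}$ so that $Px^k\in\operatorname{span}\{o_1,\dots,o_{2k}\}$. This determines $F(x^k)$. The output $x=x^{N+1}$ then satisfies $Px\perp o_D$.

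The vector $u=2a(o_1-o_2+\dots+o_D)$ has norm 1, and $Bu=a(o_1-o_D)$. Therefore
$$\Lambda^2\operatorname{Gap}(x)\ge\langle Px-u,BPx-ao_1\rangle=\langle Px,Bu-ao_1\rangle+2a^2=\frac1{2D}.\qquad\square$$

**Theorem 5.2** *Let $E$ be an infinite-dimensional UMD space and let $0<\alpha\le1$. Then*
$$\lim_{N\to\infty}\frac{-\log\varepsilon_N(E,\alpha)}{\log N}=\min\Big\{1,\ \alpha+\frac{2+\alpha}{q_E}\Big\}.$$
*If $\alpha>(q_E-2)/(q_E+1)$, then $N\varepsilon_N(E,\alpha)$ lies between two positive constants for all large $N$. If $\alpha<(q_E-2)/(q_E+1)$, then $N\varepsilon_N(E,\alpha)\to\infty$.*

**Proof** Given $N\ge4$ queries, run Algorithm 3.1 with $r=4$, taking as the number of iterations the power of two in $(N/4,N/2]$. Theorem 3.1 applies with every $q>q_E$. Letting $q\downarrow q_E$ shows that the lower limit is at least the stated value. Theorem 5.1 and Lemma 5.2 show that the upper limit is at most this value.

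If $\alpha>(q_E-2)/(q_E+1)$, some $q>q_E$ has $\gamma>1$. Then Theorem 3.1 and Lemma 5.2 give the exact order $1/N$. If $\alpha<(q_E-2)/(q_E+1)$, the limit is smaller than 1. $\square$

**Remark 5.1** For $L^p[0,1]$ with $2<p<\infty$, the threshold is $(p-2)/(p+1)$. For example, in $L^5$ the Hilbert space rate is attainable for $\alpha>1/2$ and unattainable for $\alpha<1/2$. The examples of Theorem 5.1 satisfy (LC) with $L=1$. So (LC) and monotonicity alone cannot give this rate when $p>2$.

## 6 Conclusions and forthcoming works

For monotone equilibrium problems satisfying Condition A, we have found the optimal deterministic exponent in every infinite-dimensional UMD space. It depends on the space only through $q_E$. A derivative with Hölder exponent above $(q_E-2)/(q_E+1)$ restores the Hilbert space rate, and a smaller exponent does not.

Several questions remain. At and below the threshold, our bounds differ by a factor $N^{o(1)}$; in particular, we do not know whether $O(1/N)$ holds at the threshold itself. The lower bounds have been proved only for deterministic methods. Finally, Lemma 3.2 uses monotonicity, so the corresponding question for the pseudomonotone problems of [12] is left open.
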